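# A Short Proof of the BidGuard Theorem, with a Corrected Range for the Privacy Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract—BidGuard, due to Lin, Yang, Li, Xu and Xue, is a randomized reverse auction for crowdsensing. Their main theorem asserts that, with the linear score function, it is efficient, individually rational, truthful, differentially private and approximately cost minimizing. We give a short, self-contained proof. The difficult part, privacy of the winner sequence, follows from one inequality, $P(A)\ge Q(A)^\lambda$, proved by induction and convexity. No likelihood ratio, tail bound or composition theorem is needed. We obtain the claimed privacy parameter, improved by the factor $b_{max}$ (the largest admissible bid), whenever $\epsilon\le e\,b_{max}\ln(e/\delta)$. This contains the range assumed in the original proof. The original statement allows every $\epsilon>0$, and we show that it is false in that generality. For efficiency, we implement the payment formula by random payments with the same conditional mean. The proof also applies to the log score function, with the claimed privacy for $\epsilon\le e\ln(e/\delta)$. The social cost bound claimed for that function is false, and we prove a weaker one.**

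## I. Introduction

A crowdsensing platform buys sensing work from smartphone users, often through an auction. In a truthful auction the bids are the users' private costs, so an announcement of the winners can leak those costs. BidGuard [1] limits the leak by running greedy set cover with every choice randomized by the exponential mechanism [2].

The main difficulty in its analysis is that one bid influences many rounds, while the privacy parameter must not grow with their number. Following Gupta *et al.* [3], the proof in [1] expands the likelihood ratio of an entire run and treats the two directions separately. It then linearizes a product of expectations and discards a set of bad runs, using a tail bound imported from [3].

We replace these steps by one invariant. Let $P$ and $Q$ be the output distributions when one user submits a lower and a higher bid, respectively. If the change of bid alters her selection weight by a factor of at most $\lambda$, then $P(A)\ge Q(A)^\lambda$ for every event $A$. This inequality passes through a round without loss, so nothing has to be summed over rounds.

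Our contributions are the following.

- We prove the main theorem [1, Theorem 5], with a better privacy parameter, for $\epsilon\le e\,b_{max}\ln(e/\delta)$. Only that parameter needs the restriction, and the original proof uses a narrower one. As in that proof, privacy concerns the sequence of winners.
- We fill two gaps. Our truthfulness argument treats the whole auction, whereas [1] checks monotonicity within a round. Our running time includes the payments, once they are replaced by threshold payments with the same conditional mean.
- We show that the claimed privacy parameter fails for large $\epsilon$, so some restriction is unavoidable.
- For the log score function, stated without proof in [1, Theorem 6], we prove the same incentive and efficiency properties, and the claimed privacy for $\epsilon\le e\ln(e/\delta)$. We disprove its social cost bound and prove a weaker one.

Section II discusses earlier proofs, and Section III fixes the model. Section IV contains the entire proof. Section V gives counterexamples, on which the proof does not depend, and Section VI concludes.

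## II. Related Work

Gupta *et al.* [3] showed that the repeated exponential mechanism for set cover has a privacy loss independent of the number of rounds. Their proof uses a tail bound for adaptively chosen coin tosses. Lin *et al.* [1], Kaplan *et al.* [4] and, in 2026, Bun and Fang [5] follow this method. We keep its basic observation, that the two executions agree once the changed input has been removed, but do not need the tail bound. BidGuard was later extended in [6]. Our comments concern [1] only.

Two other approaches are known. The target-charging technique of Cohen and Lyu [7] is much more general than our lemma, and combines a mixture decomposition with a tail bound and composition. Ghazi *et al.* [8, Theorem 4.3] give a short proof of one direction of privacy for the repeated exponential mechanism. They obtain the other direction by subsampling, which changes the mechanism.

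The closest precedent for our invariant is due to Awan and Rao [9, Theorem 10]. They obtain the same power curve for the geometric running time of a rejection sampler, using exponential variables and the Neyman–Pearson lemma. Here the probabilities depend on the history, and the process continues after the affected user is selected. We are not aware of an earlier use of the induction in Lemma 4.1.

The remaining ideas are standard. Threshold payments and the integral payment formula come from Myerson [10] and Archer and Tardos [11], and their use with greedy algorithms from Lehmann *et al.* [12]. Chen *et al.* [13] obtain private mechanisms that are truthful for each fixed value of the noise. Sampling by a race of exponential variables is the folklore Gumbel-max trick (see [14]). The harmonic charging argument is Chvátal's [15], and is also used in [1].

## III. Model and Problem Formulation

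### A. System Model

There are $m$ tasks and $n\ge2$ users. User $i$ has a known nonempty task set $\Gamma_i$, a private cost $c_i$ and a bid $b_i$. Costs and bids lie in $[1,b_{max}]$, and $\Delta=b_{max}-1>0$. Every task belongs to at least two task sets.

The *social cost* of a set of users is the sum of their costs. Let $\mathcal S^*$ be a set of minimum social cost that covers all tasks. Write $\mathcal{OPT}$ for its cost, $g=|\mathcal S^*|$ and $K=\max_i|\Gamma_i|$.

### B. The BidGuard Mechanism

Fix $\epsilon>0$ and $\delta\in(0,\frac12]$, and put $L=\ln(e/\delta)$. At the start of a round, let $k_i$ be the number of uncovered tasks in $\Gamma_i$. User $i$ is *active* if $k_i>0$. BidGuard selects an active user with probability proportional to her *weight* $w(b_i/k_i)$ and marks her tasks as covered. It stops when all tasks are covered.

The linear and log score functions of [1] give the weights

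$$
\text{LIN:}\quad w(r)=\exp\!\Big(\epsilon'\big(1-\tfrac{r}{b_{max}}\big)\Big),\qquad \epsilon'=\frac{\epsilon}{e\Delta L},
$$

$$
\text{LOG:}\quad w(r)=\Big(\frac{b_{max}}{r}\Big)^{\alpha},\qquad \alpha=\frac{\epsilon}{eL\ln b_{max}}.
$$

Each is a decreasing bijection onto $(0,\infty)$, from $\mathbb R$ and from $(0,\infty)$ respectively. Put $\eta=\epsilon/(e\,b_{max}L)$ for LIN and $\eta=\epsilon/(eL)$ for LOG. By substitution, for $1\le z\le z'\le b_{max}$ and $k\ge1$,

$$
w(z'/k)\le w(z/k)\le e^{\eta}\,w(z'/k). \tag{1}
$$

Let $Pr_i(z)$ be the probability that user $i$ wins, in any round, when she bids $z$ and the other bids are fixed. Losers receive nothing, and a winner receives

$$
p_i=b_i+\frac{\int_{b_i}^{b_{max}}Pr_i(z)\,dz}{Pr_i(b_i)}. \tag{2}
$$

### C. Desired Properties

A winner's utility is her payment minus her cost, and a loser's is zero. A mechanism is *individually rational* if bidding one's cost never gives negative utility. It is *truthful* if that bid maximizes expected utility. Social cost is evaluated at truthful bids. Running time counts real arithmetic operations, elementary functions and random draws at unit cost.

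Let $M(b)$ be the ordered sequence of winners under the bid profile $b$. As in [1, Lemma 4.2], the mechanism is *$(\xi,\delta)$-differentially private* if

$$
\Pr[M(b)\in A]\le e^{\xi}\Pr[M(b')\in A]+\delta
$$

for every set $A$ of sequences and all profiles $b,b'$ that differ in one bid. Payments are not part of this output (see Section V-C).

## IV. Analysis of BidGuard

### A. Proof Rationale

A user's bid affects a round only through her own odds of selection. Given that she is not selected, the choice among the others does not depend on her bid. Once she is inactive, her bid is never used again. These facts give both privacy and truthfulness.

The privacy proof uses the convexity of $u\mapsto u^\lambda$ for $\lambda\ge1$ in two forms: Jensen's inequality, and Bernoulli's inequality $(1+u)^\lambda\ge1+\lambda u$ for $u\ge-1$.

### B. Linear Score Function

**Theorem 1.** *For all $\epsilon>0$ and $\delta\in(0,\frac12]$, LIN has the following properties.*

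*(a) It is $((e^\eta-1)L,\delta)$-differentially private. If $\epsilon\le e\,b_{max}L$, it is $\big(\frac{\epsilon(e-1)}{e\,b_{max}},\delta\big)$-differentially private, and hence $(\epsilon(e-1)/e,\delta)$-differentially private.*

*(b) It is individually rational and truthful.*

*(c) It selects the winners in time $O(mn)$. In further time $O(m^2n)$ one can compute random payments $\pi_i$ that satisfy $E[\pi_i\mid i\text{ wins}]=p_i$ and for which (b) also holds.*

*(d) Its social cost never exceeds $b_{max}\,gK$. Moreover, for every $\gamma>0$, with probability at least $1-n^{-\gamma}$ it is at most*

$$
H_K\mathcal{OPT}+gK\cdot\frac{(\gamma+2)\,b_{max}}{\epsilon'}\ln n,\qquad\text{where } H_K=\sum_{k=1}^K\frac1k .
$$

Lemmas 4.1 and 4.2 prove (a), Lemma 4.3 proves (b) and (c), and Lemma 4.4 with $s=(\gamma+2)\ln n$ proves (d). The lemmas cover both score functions.

**Lemma 4.1.** *Consider two bid profiles that differ only in the bid of user $d$. Let $P$ and $Q$ be the distributions of the winner sequence under her lower and her higher bid, respectively, and let $\lambda=e^\eta$. Then $P(A)\ge Q(A)^\lambda$ for every event $A$.*

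*Proof:* A *history* $h$ is a possible initial segment of the winner sequence. All weights are positive, so both profiles have the same histories. Let $P_h$ and $Q_h$ be the probabilities of $A$ given $h$. We prove $P_h\ge Q_h^\lambda$ by backward induction on $h$. The empty history gives the lemma.

If $d$ is inactive after $h$, in particular if the auction has ended, then $P_h=Q_h\ge Q_h^\lambda$.

Otherwise some other user is active too, since each task has two users. Scale all weights so that the weights $\omega_i$ of the active users $i\ne d$ sum to 1. By (1), the scaled weights $x$ and $y$ of $d$ under $P$ and $Q$ satisfy $y\le x\le\lambda y$. Write $hi$ for $h$ followed by $i$, and put

$$
a=P_{hd}=Q_{hd},\qquad v=\sum_{i\ne d}\omega_iQ_{hi}.
$$

Induction and Jensen's inequality give $\sum_{i\ne d}\omega_iP_{hi}\ge v^\lambda$. Conditioning on the next winner, it therefore suffices to show that

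$$
\frac{xa+v^\lambda}{1+x}\ \ge\ \Big(\frac{ya+v}{1+y}\Big)^{\lambda}.
$$

As functions of $a\in[0,1]$, the left side is affine and the right side is convex, so only the endpoints need checking. At $a=0$, use $1+x\le1+\lambda y\le(1+y)^\lambda$. At $a=1$, use $x\ge y$ and $v\le1$, and then Jensen's inequality:

$$
\frac{x+v^\lambda}{1+x}\ge\frac{y+v^\lambda}{1+y}\ge\Big(\frac{y+v}{1+y}\Big)^\lambda. \qquad\blacksquare
$$

**Lemma 4.2.** *BidGuard is $((e^\eta-1)L,\delta)$-differentially private. If $\eta\le1$, it is $((e-1)\eta L,\delta)$-differentially private.*

*Proof:* By Lemma 4.1, either $Q(A)\le\delta$ or $P(A)\ge\delta^{\lambda-1}Q(A)$. Applied to the complement of $A$, the same lemma gives $1-P(A)\ge(1-Q(A))^\lambda\ge1-\lambda Q(A)$. Hence

$$
Q(A)\le\delta^{1-\lambda}P(A)+\delta\qquad\text{and}\qquad P(A)\le\lambda Q(A).
$$

Both $\delta^{1-\lambda}$ and $\lambda$ are at most $(e/\delta)^{\lambda-1}=e^{(\lambda-1)L}$. Finally, $e^\eta-1\le(e-1)\eta$ for $\eta\in[0,1]$. ∎

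**Lemma 4.3.** *BidGuard satisfies (b) and (c) of Theorem 1.*

*Proof:* Draw independent exponential variables $X_{ij}$ of mean 1, for $i\le n$ and $j\le m$. In round $j$, select the active user who minimizes $X_{ij}/w(b_i/k_i)$. Among independent exponential variables, each is the smallest with probability proportional to its rate, so this implements BidGuard. Ties have probability zero and are ignored.

Fix a user $d$, and run the auction without her, using the same variables. Let $\mu_j$ be the minimum in round $j$, and let $\kappa_j$ be the number of her tasks uncovered at its start. If she takes part with bid $z$, the run is unchanged until she is selected. Thus she wins exactly when $X_{dj}/w(z/\kappa_j)<\mu_j$ for some $j$ with $\kappa_j>0$, that is, when

$$
z<\theta_d:=\max_{j:\,\kappa_j>0}\ \kappa_j\,w^{-1}(X_{dj}/\mu_j).
$$

The price $\pi_d=\min\{\theta_d,b_{max}\}$ does not depend on her bid. If she is paid $\pi_d$ on winning, every bid yields utility $0$ or $\pi_d-c_d$, and the bid $c_d$ yields the larger of the two. These payments are therefore individually rational and truthful. Moreover,

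$$
E\big[(\pi_d-b_d)\mathbf 1_{\{d\text{ wins}\}}\big]=\int_{b_d}^{b_{max}}\Pr[\theta_d>z]\,dz=\int_{b_d}^{b_{max}}Pr_d(z)\,dz,
$$

so $E[\pi_d\mid d\text{ wins}]=p_d$. The payments (2) thus give the same expected utility for every bid, and are truthful too. They are individually rational because $p_d\ge b_d$.

A run has at most $m$ rounds, each taking time $O(n)$. Updating the numbers $k_i$ takes time $O(n)$ per newly covered task. A run therefore takes time $O(mn)$, and each of the at most $m$ prices needs one more run. ∎

**Lemma 4.4.** *The social cost never exceeds $b_{max}\,gK$. For $s>0$, with probability at least $1-n^2e^{-s}$, it is at most $H_K\mathcal{OPT}+gK\,b_{max}s/\epsilon'$ for LIN and at most $e^{s/\alpha}H_K\mathcal{OPT}$ for LOG.*

*Proof:* Each winner covers a new task, so there are at most $m\le gK$ winners. Each costs at most $b_{max}$, which proves the first claim.

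In any round, the users whose weight is below $e^{-s}$ times the largest weight are selected with total probability at most $ne^{-s}$. There are at most $n$ rounds, so with probability at least $1-n^2e^{-s}$ this never happens. In that case, in every round and for every active $i$, the winner's bid per newly covered task is at most $b_i/k_i+b_{max}s/\epsilon'$ for LIN, and at most $e^{s/\alpha}b_i/k_i$ for LOG.

Split each winner's bid equally among the tasks she newly covers. For $i\in\mathcal S^*$, order $\Gamma_i$ by time of coverage. Its $k$-th task from the end is covered in a round with $k_i\ge k$, so it is charged at most $b_i/k+b_{max}s/\epsilon'$ or $e^{s/\alpha}b_i/k$, respectively. Sum over $k\le|\Gamma_i|$ and $i\in\mathcal S^*$. ∎

*Remarks:* The proof of [1, Lemma 4.2] assumes midway that $\epsilon'\le1$, that is, $\epsilon\le e\Delta L$. The range in Theorem 1(a) is larger and always includes $\epsilon\le4.6$. For an arbitrary $\epsilon>0$, running LIN with the parameter $\min\{\epsilon,e\,b_{max}L\}$ gives $(\epsilon(e-1)/e,\delta)$-differential privacy, together with (b)–(d) for that parameter.

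The cost bound stated in [1] is $H_K\mathcal{OPT}+gK\cdot O(\ln n)$, and its hidden constant must depend on $b_{max}$. To see this, take one task, one user of cost 1 and $n-1$ users of cost $b_{max}$. Then $\mathcal{OPT}=g=K=1$, but the social cost is $b_{max}$ with probability at least $1/(1+e^\epsilon)$. So the first two sentences of the proof of Lemma 4.4 already give the stated bound, with probability 1. The charging argument serves only to give the dependence on $\epsilon'$.

### C. Log Score Function

**Theorem 2.** *For all $\epsilon>0$ and $\delta\in(0,\frac12]$, LOG satisfies (b) and (c) of Theorem 1. For every $t>0$, its social cost is at most $(n^2e^t)^{1/\alpha}H_K\mathcal{OPT}$ with probability at least $1-e^{-t}$. If $\epsilon\le eL$, it is $(\epsilon(e-1)/e,\delta)$-differentially private.*

*Proof:* Apply Lemma 4.3, Lemma 4.4 with $s=t+2\ln n$, and Lemma 4.2 with $\eta=\epsilon/(eL)$. ∎

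## V. Limits of the Guarantees

### A. Range of the Privacy Parameter

**Proposition 5.1.** *Fix $b_{max}>1$ and $\delta\in(0,\frac12]$. For every sufficiently large $\epsilon$, each of LIN and LOG violates $(\epsilon(e-1)/e,\delta)$-differential privacy on some instance. This holds even if only the unordered set of winners is released.*

*Proof:* Choose $K$ with $H_K>(e-1)b_{max}L$, and take tasks $t_1,\dots,t_K$. User $d$ can perform all of them. Put $v_k=w(b_{max}/k)$, so that $1=v_1\le\dots\le v_K$. For each $k$, add $N_k=\lceil4Kv_k\rceil\le5Kv_k$ users with task set $\{t_k\}$ and bid $b_{max}$. Each of them has weight 1 while active. Let $A$ be the event that $d$ loses.

Suppose $d$ bids $b_{max}$. When $k$ tasks remain, her weight is $v_k$. One remaining task has index at least $k$, so her competitors have total weight at least $4Kv_k$. She is selected with probability at most $1/(4K)$ in each of at most $K$ rounds. Hence $Q(A)\ge3/4$.

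Suppose $d$ bids 1. When $k$ tasks remain, her weight is $w(1/k)\ge v_ke^{\eta/k}$, for both score functions. She loses only if the other users cover the tasks in one of $K!$ orders. Bounding the total weight in each round from below by her weight gives

$$
P(A)\le K!\,\frac{\prod_kN_k}{\prod_k w(1/k)}\le K!\,(5K)^K e^{-\eta H_K}.
$$

Since $\epsilon(e-1)/e\le(e-1)b_{max}L\,\eta$, the choice of $K$ gives $e^{\epsilon(e-1)/e}P(A)\to0$ as $\epsilon\to\infty$. For large $\epsilon$ we thus have $Q(A)>e^{\epsilon(e-1)/e}P(A)+\delta$. ∎

### B. Social Cost of LOG

According to [1, Theorem 6], LOG has social cost at most $2^tH_K\mathcal{OPT}$ with probability at least $1-e^{-t}$. This fails for every choice of the parameters.

**Proposition 5.2.** *For any $\epsilon$, $\delta$, $b_{max}$ and $t>0$, there are instances on which LOG meets this bound with arbitrarily small probability.*

*Proof:* Take $K$ tasks, where $K>2^tH_K$. One user can perform all of them, and each task has $N$ further users who can perform only that task. All costs are 1, so $\mathcal{OPT}=1$. The first user is selected with probability at most $K^\alpha/N$ in each round. With probability at least $1-K^{\alpha+1}/N$ she loses, and the social cost is then $K$. Let $N\to\infty$. ∎

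### C. Payments

The payments (2) cannot be included in the private output. Take one task and two users, with $b_2=b_{max}$. If user 1 bids 1, then with probability greater than $\frac12\ge\delta$ she wins and is paid less than $b_{max}$. If she bids $b_{max}$, this event is impossible.

In [1], the symbol $Pr_i$ also denotes the selection probability within one round. Using the probability of the winning round in (2) would destroy truthfulness. For a history $h$ after which $d$ is active, let $R_h(z)$ be the probability of reaching $h$ when she bids $z$, and let $a_h(z)$ be the probability that she is selected next. Her expected utility would be

$$
\sum_hR_h(z)\Big[(z-c_d)\,a_h(z)+\int_z^{b_{max}}a_h(u)\,du\Big].
$$

At $z=c_d<b_{max}$, every bracket is positive and has derivative zero. The function $R_h$ is constant for the empty history and has positive derivative for every other $h$. So she gains by overbidding whenever she can still be active in the second round.

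Formula (2) must therefore refer to the whole auction. The $O(mn)$ count in [1] covers only the selection loop, and neither [1] nor this paper shows that (2) can be evaluated exactly in polynomial time. The payments $\pi_i$ make that evaluation unnecessary.

## VI. Conclusion

The privacy of BidGuard's winner sequence follows from the invariant $P(A)\ge Q(A)^\lambda$, which each round preserves by convexity. With a threshold price and a count of the winners, this gives a self-contained proof of the main theorem of [1] for $\epsilon\le e\,b_{max}\ln(e/\delta)$, with payments implemented efficiently in conditional mean. The unrestricted privacy claim and the social cost claim for LOG are false, and Theorems 1 and 2 give valid replacements.
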